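# SHORT PROOFS OF THE STATISTICAL GUARANTEES FOR BAYESIAN NONPARAMETRIC DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian nonparametric diffusion model learns its noise-scale distribution from a corrected denoising score matching (DSM) criterion. The paper introducing the model proves that this criterion is consistent, that the generalized posterior concentrates on the best perturbation laws, and that least-squares score estimation obeys a finite-sample bound. Its proofs analyze the correction separately and import the matrix Chernoff inequality. We prove these results at full strength without either ingredient. The correction loss is itself a DSM loss, so one Pythagorean identity gives consistency, and a pairwise comparison of posterior densities gives concentration. For the finite-sample bound, we prove the required eigenvalue estimate by deleting one observation and applying a rank-one inequality that follows from the product rule. This argument recovers the matrix Chernoff constant without Lieb's theorem, the Golden–Thompson inequality, or exchangeable pairs.

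## 1 INTRODUCTION

The DSM loss of a diffusion model is the sum of its score error and a variance term that no model can reduce (Vincent, 2011). That term depends on how the data are perturbed, so raw losses cannot be compared across perturbation schemes (Raju & Zhang, 2026). The paper *Bayesian Nonparametric Diffusion Models* (Anonymous, 2026), which we call BNDM, subtracts an estimate of it and uses the result to update a prior over perturbation laws.

BNDM labels no single theorem as its main one. Its central claim is that the corrected criterion is consistent and the posterior concentrates (Theorems 3.1–3.3). Its longest proof is that of the finite-sample score-risk bound (Theorem 3.4). We prove all four theorems and keep their numbering. Its Theorem 3.5 is a logically separate application of Girsanov's theorem and is not treated here.

Two ingredients account for most of the work in the existing proofs. The first is a separate theory for the correction, with its own orthogonality calculation and two error lemmas. The second is a lower bound on the smallest eigenvalue of an empirical Gram matrix. Like the least-squares analysis of Cohen et al. (2013), BNDM takes this bound from the matrix Chernoff inequality. The standard proofs of that inequality rest on the Golden–Thompson inequality (Ahlswede & Winter, 2002) or on Lieb's concavity theorem (Tropp, 2012), and a recent survey of matrix concentration still follows the second route (Tropp, 2026). The most elementary alternative we know is due to Mackey et al. (2014). It combines an exchangeable pair, a conditional variance bound, and a mean value trace inequality.

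We remove the first ingredient by viewing the fitted denoiser as a second score model. We remove the second with the inequality

$$x^\top e^{-(M+xx^\top)}x\;\ge\;e^{-\|x\|^2}\,x^\top e^{-M}x,$$

valid for every symmetric matrix $M$. The inequality lets us delete an observation from the Gram matrix inside the exponential. Independence then reduces the eigenvalue problem to a scalar differential inequality.

Several ideas are borrowed. The passage from denoisers to scores is Tweedie's formula (Efron, 2011), which BNDM applies to the Bayes denoiser and we apply to the fitted one. The posterior comparison is a compressed form of the argument of Schwartz (1965), as used for generalized posteriors by Miller (2021) and Martin & Syring (2022). The reduction of least squares to an eigenvalue bound follows Cohen et al. (2013) and BNDM. The trace exponential comes from Ahlswede & Winter (2002), and the idea of bounding its derivative from Mackey et al. (2014). Our differential inequality is a matrix analogue of those for bounded size-bias couplings (Ghosh & Goldstein, 2011; Arratia & Baxendale, 2015). Deleting one observation is also standard for resolvents, as in Mourtada & Rosasco (2022). We have not seen the displayed inequality used in this way, although it may be known in other settings.

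This paper makes three contributions. (1) We derive the consistency and concentration theorems from one loss identity, with no auxiliary lemmas. (2) We give a short elementary proof of the matrix Chernoff lower tail for i.i.d. isotropic rank-one summands. (3) We deduce the finite-sample bound with its original factor $4$ and the explicit constant $c_0=(1-\log 2)/2$.

## 2 PERTURBATION LEARNING AS WEIGHTED REGRESSION

We recall the model of BNDM in the form needed for the proofs. As there, risks are taken to be finite and all quantities measurable. When a population risk is evaluated at a fitted function, that function is held fixed.

### 2.1 Latent Scales and Score Risk

Let $g$ be the diffusion coefficient of a variance-preserving process on $[0,T]$. Put $a_t=\exp\{-\frac12\int_0^t g(u)^2du\}$ and $v_t=1-a_t^2$, and fix a cutoff $\tau$ with $v_\tau>0$. An observation $U=(X_0,\mathsf T,Z)$ has three independent components: a data point $X_0\in\mathbb R^d$, a time $\mathsf T$ with positive density $\rho$ on $[\tau,T]$, and noise $Z\sim\mathcal N(0,I_d)$.

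For a scale $\lambda>0$, let $X=a_{\mathsf T}X_0+\sqrt{\lambda v_{\mathsf T}}\,Z$. The regression input, target and weight are

$$W=(X,\mathsf T,\lambda),\qquad Y=\frac{a_{\mathsf T}X_0-X}{\lambda v_{\mathsf T}},\qquad \omega=\frac{\lambda g(\mathsf T)^2}{2\rho(\mathsf T)}.$$

A perturbation law $G$ is a distribution of scales, drawn from an admissible metric space $\mathcal G$. Write $\mathbb E_G$ for expectation over $U$ and an independent $\lambda\sim G$, and set $\|V\|_G^2=\mathbb E_G[\omega\|V\|^2]$. The target has finite norm, since $\|Y\|_G^2=\frac d2\int_\tau^T g(t)^2/v_t\,dt$.

The exact score is $s^\star(W)=\mathbb E_G[Y\mid W]$, as one sees by differentiating the Gaussian convolution under the integral (Vincent, 2011). For a score model $s=s(W)$, the DSM loss, score risk and irreducible term are

$$\mathcal L(G,s)=\|s-Y\|_G^2,\qquad \mathcal R(G,s)=\|s-s^\star\|_G^2,\qquad \mathcal C(G)=\|Y-s^\star\|_G^2.$$

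Because $\omega$ is a function of $W$, the residual $Y-s^\star$ is orthogonal to $s-s^\star$. Hence

$$\mathcal L(G,s)=\mathcal C(G)+\mathcal R(G,s).\tag{1}$$

### 2.2 The Correction as a DSM Loss

BNDM estimates $\mathcal C(G)$ by fitting a denoiser $r=r(W)$ and averaging the loss

$$\omega_{\rm corr}\|r-X_0\|^2,\qquad \omega_{\rm corr}=\frac{a_{\mathsf T}^2\,g(\mathsf T)^2}{2\rho(\mathsf T)\lambda v_{\mathsf T}^2}=\omega\Big(\frac{a_{\mathsf T}}{\lambda v_{\mathsf T}}\Big)^2.$$

Denote the population value of this loss by $\mathcal L_{\rm den}(G,r)$. The denoising error is $\mathcal E_{\rm den}(G,r)=\mathbb E_G[\omega_{\rm corr}\|r-r^\star\|^2]$, where $r^\star=\mathbb E_G[X_0\mid W]$.

Associate with any denoiser the score model $s_r=(a_{\mathsf T}r-X)/(\lambda v_{\mathsf T})$. The differences $s_r-Y$ and $s_r-s^\star$ equal $a_{\mathsf T}/(\lambda v_{\mathsf T})$ times $r-X_0$ and $r-r^\star$, respectively. Therefore

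$$\mathcal L_{\rm den}(G,r)=\mathcal L(G,s_r),\qquad \mathcal E_{\rm den}(G,r)=\mathcal R(G,s_r).\tag{2}$$

Thus (1) covers denoisers as well as score models.

### 2.3 Cross-Fitting and the Generalized Posterior

Split $n$ i.i.d. observations into a fixed number of folds $I_1,\dots,I_K$, and let $I_0$ be the whole sample. Define $\widehat{\mathcal L}_k(G,s)$ and $\widehat{\mathcal C}_k(G,r)$ by replacing the expectation over $U$ in $\mathcal L$ and $\mathcal L_{\rm den}$ with the average over $I_k$. The scale is still integrated against $G$.

Let $\widehat s_k$ and $\widehat r_k$ be the score model and denoiser trained outside fold $k$. Both may depend on $G$. For equal folds with training size $m_n$, the criterion and its target are

$$\widehat{\mathfrak R}_n(G)=\frac1K\sum_{k=1}^K\Big[\widehat{\mathcal L}_k(G,\widehat s_k)-\widehat{\mathcal C}_k(G,\widehat r_k)\Big],\qquad \mathfrak R_{m_n}(G)=\mathbb E\big[\mathcal R(G,\widehat s_1)\big].$$

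The last expectation is over the training sample and the learner's randomness. A prior $\Pi_0$ and a learning rate $\kappa_n>0$ give the generalized posterior

$$\Pi_n(dG)\propto\exp\{-\kappa_n\widehat{\mathfrak R}_n(G)\}\,\Pi_0(dG).$$

## 3 THEORETICAL GUARANTEES

We state the consistency results first, then posterior concentration, and then the finite-sample bound. Fix a positive sequence $b_n$ and write

$$f_n(G)\approx h_n(G)\quad\text{to mean}\quad \sup_{G\in\mathcal G}|f_n(G)-h_n(G)|=o_{\mathbb P}(b_n).$$

The statements in BNDM are the case $b_n=1$. Both consistency theorems assume that the correction obeys a uniform law of large numbers and that the denoiser is uniformly consistent:

$$\widehat{\mathcal C}_k(G,\widehat r_k)\approx\mathcal L_{\rm den}(G,\widehat r_k),\qquad \mathcal E_{\rm den}(G,\widehat r_k)\approx0\qquad(1\le k\le K).\tag{H}$$

### 3.1 Consistency over a Score Class

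The first result concerns the best score risk available in a class $\mathcal F$. The folds need not have equal sizes here.

**Theorem 3.1** (Profiled consistency)**.** *Assume (H) and $\sup_{s\in\mathcal F}|\widehat{\mathcal L}_0(G,s)-\mathcal L(G,s)|\approx0$. Then*

$$\inf_{s\in\mathcal F}\widehat{\mathcal L}_0(G,s)-\sum_{k=1}^K\frac{|I_k|}{n}\,\widehat{\mathcal C}_k(G,\widehat r_k)\;\approx\;\inf_{s\in\mathcal F}\mathcal R(G,s).$$

Assumptions A.1–A.3 of BNDM give the three hypotheses uniformly over individual scales. They imply ours with $b_n=1$, because an average over $\lambda\sim G$ is at most the supremum over $\lambda$. Appendix A contains the proof.

### 3.2 Cross-Fitted Consistency and Posterior Concentration

The next result replaces the best model in a class by the model that the learner returns.

**Theorem 3.2** (Cross-fitted consistency)**.** *Assume (H), and suppose that*

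$$\widehat{\mathcal L}_k(G,\widehat s_k)\approx\mathcal L(G,\widehat s_k)\quad(1\le k\le K),\qquad \frac1K\sum_{k=1}^K\mathcal R(G,\widehat s_k)\approx\mathfrak R_{m_n}(G).$$

*Then $\widehat{\mathfrak R}_n(G)\approx\mathfrak R_{m_n}(G)$.*

For $b_n=1$, these are exactly the four hypotheses in Appendix B.3 of BNDM.

To state concentration, let $\mathfrak R_n^\star$ be the infimum of $\mathfrak R_{m_n}$ and let $\mathcal G_n^\star$ be its set of minimizers. For $\varepsilon>0$ and $\xi_n>0$, define the distant and near-optimal sets

$$A_n=\{G:\operatorname{dist}(G,\mathcal G_n^\star)\ge\varepsilon\},\qquad B_n=\{G:\mathfrak R_{m_n}(G)\le\mathfrak R_n^\star+\xi_n\}.$$

The risk gap and the estimation error are

$$\Delta_n=\inf_{G\in A_n}\mathfrak R_{m_n}(G)-\mathfrak R_n^\star,\qquad \eta_n=\sup_{G\in\mathcal G}|\widehat{\mathfrak R}_n(G)-\mathfrak R_{m_n}(G)|.$$

**Theorem 3.3** (Posterior concentration)**.** *Suppose that $\Delta_n>0$ for large $n$, that $\eta_n=o_{\mathbb P}(\Delta_n)$, and that $\kappa_n\Delta_n\to\infty$. Suppose also that $-\log\Pi_0(B_n)=o(\kappa_n\Delta_n)$ for some $\xi_n=o(\Delta_n)$. Then $\Pi_n(A_n)\to0$ in probability.*

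The last hypothesis is the prior-mass condition as BNDM specifies it in its Appendix C.2. Theorem 3.2 with $b_n=\Delta_n$ gives sufficient conditions for the hypothesis on $\eta_n$, including when the gap shrinks. The two theorems are proved in Appendices A and B.

### 3.3 Least-Squares Score Estimation

Fix $G$ and a feature map $\phi=\phi(W)\in\mathbb R^p$, and define

$$\Sigma=\mathbb E_G[\omega\phi\phi^\top],\qquad \mathcal E_{\rm app}(G)=\min_{\Theta\in\mathbb R^{d\times p}}\mathcal R(G,\Theta\phi).$$

Given $m$ i.i.d. copies of $(W,Y,\omega)$, let $\widehat\Theta$ be any minimizer of $\sum_{i}\omega_i\|\Theta\phi(W_i)-Y_i\|^2$.

**Theorem 3.4** (Finite-sample score risk)**.** *Suppose that $\Sigma\succ0$ and $\omega\,\phi^\top\Sigma^{-1}\phi\le L$ almost surely. Let $c_0=(1-\log2)/2$. For each $\gamma\in(0,1)$, the inequality*

$$\mathcal R(G,\widehat\Theta\phi)\le\mathcal E_{\rm app}(G)+\frac{4L}{m\gamma}\big[\mathcal E_{\rm app}(G)+\mathcal C(G)\big]$$

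*holds with probability at least $1-\gamma-p\,e^{-c_0m/L}$.*

In the notation of BNDM, $p=d_\phi$ and $L=\ell_Gd_\phi$. That paper leaves $c_0$ unspecified. Our value is the one given by the usual matrix Chernoff bound (Tropp, 2012, Corollary 5.2). Appendix C gives the whole proof, including the eigenvalue estimate.

## 4 DISCUSSION

For the chain from consistency to concentration, the saving comes from (2). It replaces the second orthogonality calculation in BNDM, and Lemmas A.4 and B.1 there reduce to the single line (3) below. The final posterior step needs no estimate of the normalizing constant. That step was already short in the literature, and we regard our version as a tidier form of the classical argument rather than a new method.

The larger saving is in Theorem 3.4. The table lists what a reader must verify to obtain the eigenvalue estimate, apart from the Markov step common to all four routes.

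| Route | Ingredients |
|---|---|
| Ahlswede & Winter (2002) | Golden–Thompson inequality, a matrix moment generating function bound, induction over summands |
| Tropp (2012) | Lieb's concavity theorem, subadditivity of matrix cumulants, operator monotonicity of the logarithm |
| Mackey et al. (2014) | Matrix Stein pair, conditional variance bound, generalized Klein inequality, mean value trace inequality |
| Appendix C | Product rule, scalar Jensen inequality, monotonicity of eigenvalues |

The earlier routes prove more general inequalities. Ours uses the facts that the summands have rank one and a common distribution, both of which hold in random-design least squares. Rank one makes the key matrix integral factor into two positive scalars, so no noncommutative inequality is needed to bound it.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally verified or refereed.

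## A CONSISTENCY OF THE CORRECTED CRITERIA

*Proof of Theorems 3.1 and 3.2.* By the triangle inequality, $\approx$ is transitive and is preserved by differences and by weighted averages over the $K$ folds. From (H), (2) and (1),

$$\widehat{\mathcal C}_k(G,\widehat r_k)\approx\mathcal L(G,s_{\widehat r_k})=\mathcal C(G)+\mathcal E_{\rm den}(G,\widehat r_k)\approx\mathcal C(G).\tag{3}$$

Two infima differ by at most the uniform distance between the functions. The hypothesis of Theorem 3.1 and (1) therefore give

$$\inf_{s\in\mathcal F}\widehat{\mathcal L}_0(G,s)\approx\inf_{s\in\mathcal F}\mathcal L(G,s)=\mathcal C(G)+\inf_{s\in\mathcal F}\mathcal R(G,s).$$

The hypotheses of Theorem 3.2 and (1) give

$$\frac1K\sum_{k=1}^K\widehat{\mathcal L}_k(G,\widehat s_k)\approx\mathcal C(G)+\frac1K\sum_{k=1}^K\mathcal R(G,\widehat s_k)\approx\mathcal C(G)+\mathfrak R_{m_n}(G).$$

In each case, subtract the corresponding average of (3). ∎

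## B CONCENTRATION OF THE GENERALIZED POSTERIOR

*Proof of Theorem 3.3.* We may ignore those $n$ for which $A_n$ is empty. With probability tending to one, $\eta_n$ is finite. Then $\widehat{\mathfrak R}_n$ is finite and at least $-\eta_n$, so $\Pi_n$ has a density $q\propto e^{-\kappa_n\widehat{\mathfrak R}_n}$ with respect to $\Pi_0$.

Put $D_n=\Delta_n-\xi_n-2\eta_n$. If $G\in A_n$ and $G'\in B_n$, then $\widehat{\mathfrak R}_n(G)-\widehat{\mathfrak R}_n(G')\ge D_n$, that is, $q(G)\le e^{-\kappa_nD_n}q(G')$. Integrating over $A_n\times B_n$ against $\Pi_0\otimes\Pi_0$ gives

$$\Pi_n(A_n)\,\Pi_0(B_n)\le e^{-\kappa_nD_n}\,\Pi_0(A_n)\,\Pi_n(B_n)\le e^{-\kappa_nD_n}.$$

The hypotheses now yield $\Pi_n(A_n)\le\exp\{-(1-o_{\mathbb P}(1))\kappa_n\Delta_n\}$, which tends to zero in probability. ∎

## C THE FINITE-SAMPLE BOUND

We prove the rank-one inequality, deduce the eigenvalue estimate, and apply it to least squares. Besides the spectral theorem, the only fact about eigenvalues that we use is a consequence of the Courant–Fischer formula: if $S'\preceq S$ are symmetric, each ordered eigenvalue of $S'$ is at most the corresponding eigenvalue of $S$.

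### C.1 A rank-one inequality

**Lemma C.1** (Rank-one update)**.** *Let $M$ be a real symmetric matrix, $x$ a vector, and $N=M+xx^\top$. Then $x^\top e^{-N}x\ge e^{-\|x\|^2}x^\top e^{-M}x$.*

*Proof.* Assume $x\ne0$, and put $\alpha=x^\top e^{-M}x$ and $\beta=x^\top e^{-N}x$. Fix $u\in[0,1]$. In an orthonormal eigenbasis of $M$, apply Jensen's inequality to the concave function $y\mapsto y^u$ with weights $x_j^2/\|x\|^2$. Do the same for $N$ with exponent $1-u$. This gives

$$0<x^\top e^{-uM}x\le\|x\|^{2(1-u)}\alpha^u,\qquad 0<x^\top e^{-(1-u)N}x\le\|x\|^{2u}\beta^{1-u}.$$

By the product rule, the derivative of $e^{-uM}e^{-(1-u)N}$ in $u$ is $e^{-uM}xx^\top e^{-(1-u)N}$. Integrate over $[0,1]$, and multiply by $x^\top$ on the left and $x$ on the right:

$$\alpha-\beta=\int_0^1\big(x^\top e^{-uM}x\big)\big(x^\top e^{-(1-u)N}x\big)\,du\le\|x\|^2\int_0^1\alpha^u\beta^{1-u}\,du.$$

The first integral is positive, so $\alpha>\beta$, and the second equals $(\alpha-\beta)/\log(\alpha/\beta)$. Cancelling $\alpha-\beta$ gives $\log(\alpha/\beta)\le\|x\|^2$. ∎

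### C.2 The smallest eigenvalue of the Gram matrix

**Lemma C.2** (Lower tail)**.** *Let $x_1,\dots,x_m\in\mathbb R^p$ be i.i.d., with $\mathbb E[x_ix_i^\top]=I_p$ and $\|x_i\|^2\le L$ almost surely. Then $S=\sum_i x_ix_i^\top$ satisfies*

$$\mathbb P\{\lambda_{\min}(S)\le m/2\}\le p\,e^{-c_0m/L},\qquad c_0=(1-\log2)/2.$$

*Proof.* Let $F(\theta)=\mathbb E\operatorname{tr}e^{-\theta S}$ and $S'=S-x_mx_m^\top$. Since $S$ is bounded, we may differentiate under the expectation. For $\theta>0$,

$$\begin{aligned}
-F'(\theta)=\mathbb E\operatorname{tr}(Se^{-\theta S})&=m\,\mathbb E\big[x_m^\top e^{-\theta S}x_m\big]&&\text{(symmetry)}\\
&\ge me^{-\theta L}\,\mathbb E\big[x_m^\top e^{-\theta S'}x_m\big]&&\text{(Lemma C.1 with }M=\theta S',\ x=\sqrt\theta\,x_m)\\
&=me^{-\theta L}\,\mathbb E\operatorname{tr}e^{-\theta S'}&&\text{(independence and }\mathbb E[x_mx_m^\top]=I_p)\\
&\ge me^{-\theta L}F(\theta)&&(S'\preceq S).
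\end{aligned}$$

Divide by $F(\theta)$ and integrate, using $F(0)=p$. This gives $F(\theta)\le p\exp\{-m(1-e^{-\theta L})/L\}$.

If $\lambda_{\min}(S)\le m/2$, then $\operatorname{tr}e^{-\theta S}\ge e^{-\theta m/2}$. By Markov's inequality, this event has probability at most $e^{\theta m/2}F(\theta)$. Take $\theta=(\log2)/L$. ∎

### C.3 Application to least squares

*Proof of Theorem 3.4.* Replacing $\phi$ by $\Sigma^{-1/2}\phi$ preserves the score class, the fitted functions and the leverage bound. We may therefore assume $\Sigma=I_p$, so that $\|\Theta\phi\|_G$ is the Frobenius norm $\|\Theta\|_F$.

Let $\Theta^\star\phi$ be the orthogonal projection of $Y$ onto the score class for the norm $\|\cdot\|_G$, and put $\sigma^2=\|Y-\Theta^\star\phi\|_G^2$. Minimizing (1) over the class gives $\sigma^2=\mathcal E_{\rm app}(G)+\mathcal C(G)$. By (1) and Pythagoras,

$$\mathcal R(G,\widehat\Theta\phi)=\sigma^2+\|\widehat\Theta-\Theta^\star\|_F^2-\mathcal C(G)=\mathcal E_{\rm app}(G)+\|\widehat\Theta-\Theta^\star\|_F^2.\tag{4}$$

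Set $x_i=\sqrt{\omega_i}\,\phi(W_i)$ and $\zeta_i=\sqrt{\omega_i}\,(Y_i-\Theta^\star\phi(W_i))$. The $x_i$ satisfy the hypotheses of Lemma C.2, and the normal equations read

$$(\widehat\Theta-\Theta^\star)S=\Gamma,\qquad S=\sum_{i=1}^m x_ix_i^\top,\qquad \Gamma=\sum_{i=1}^m\zeta_ix_i^\top.$$

The summands of $\Gamma$ are independent, and they have mean zero because $Y-\Theta^\star\phi$ is orthogonal to the class. Hence

$$\mathbb E\|\Gamma\|_F^2=m\,\mathbb E\big[\|\zeta_1\|^2\|x_1\|^2\big]\le mL\sigma^2.$$

By Markov's inequality and Lemma C.2, both $\|\Gamma\|_F^2\le mL\sigma^2/\gamma$ and $\lambda_{\min}(S)>m/2$ hold with probability at least $1-\gamma-pe^{-c_0m/L}$. On that event,

$$\|\widehat\Theta-\Theta^\star\|_F^2=\|\Gamma S^{-1}\|_F^2\le\frac{4}{m^2}\|\Gamma\|_F^2\le\frac{4L\sigma^2}{m\gamma}.$$

Substituting this into (4) completes the proof. ∎
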